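# Calibration Error for Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated predictions can be trusted by decision makers whose actions have no later consequences. We show how to make predictions trustworthy for decision makers who plan ahead. We extend the Calibration Decision Loss (CDL) of Hu and Wu (2024) to all payoff-bounded tasks that last $\tau$ rounds and in which each action can affect all later payoffs. We give an efficient predictor whose expected loss on every fixed sequence of $T$ outcomes is $O\big(\sqrt{(\tau/T)\log(T/\tau)}\big)$, and we prove an $\Omega(\sqrt{\tau/T})$ lower bound. The guarantee does not depend on how many actions or internal states a decision maker has.

The main technical result is that calibration needs few changes of prediction. For $k\le\sqrt T$, CDL $O(\log(2k)/k)$ is attainable with $O(k)$ changes, which is optimal up to the logarithm. We also treat Markov decision processes whose transitions depend on the outcomes. Dependence on size is then unavoidable, but one forecast still gives every finite planner $\tilde O(T^{-1/2})$ regret, with polynomial dependence on her size and horizon.

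## 1 Introduction

A predictor announces a chance of rain $p_t$ on each of $T$ days and then observes the outcome $\theta_t\in\{0,1\}$. A commuter uses $p_t$ to decide whether to carry an umbrella. Her choice affects that day only. For all decision makers of this kind, Hu and Wu (2024) define the Calibration Decision Loss (CDL): the largest average payoff that any of them loses by trusting the predictions instead of reinterpreting them in hindsight. They achieve expected CDL $O(T^{-1/2}\log T)$ with no assumption on the outcomes and no dependence on the number of actions.

Many decisions outlast the day. A contractor books a crew in advance, a plant takes days to start, and a trader pays to change a position. These decision makers read a prediction as an outlook for the period ahead. Calibration does not protect them.

**Example 1.1.** The following predictions are perfectly calibrated.

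| Prediction $p_t$ | 0 | 1 | 0 | 1 | 0 | 1 | … |
|---|---|---|---|---|---|---|---|
| Outcome $\theta_t$ | 0 | 1 | 0 | 1 | 0 | 1 | … |

A contractor must decide today whether tomorrow's work will be indoors. If she plans around the current prediction, she is wrong every day. A fixed choice would be right half of the time.

There are two obvious repairs. The predictor could announce a vector of predictions for the next $\tau$ days. The known $T^{-1/2}$ swap regret bounds for vector predictions, however, grow polynomially with the number of available plans (Rivkin et al., 2026), which may be exponential in $\tau$ or infinite. Alternatively, the predictor could hold each prediction for $b$ days. This gives loss about $\sqrt{b/T}+\tau/b$, which is of order $(\tau/T)^{1/3}$ at best. We ask whether the square-root rate can be had for all decision makers who plan ahead.

### 1.1 The Decision Loss of Planning Ahead

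In a *$\tau$-step task*, the payoff on each day is an arbitrary bounded function of that day's outcome and of all actions taken so far. This includes every Markov decision process (MDP), of any size, whose state is driven by the decision maker's actions and private randomness and whose payoffs depend on the outcome.

A decision maker *trusts* the predictor if she follows an optimal plan for $p$ for as long as the prediction stays at $p$. We compare her with every policy that maps the predictions seen during the task to actions. The *Sequential Calibration Decision Loss* $\mathrm{CDL}_\tau$ is the largest improvement, averaged over starting days, over all tasks and policies. Both may be chosen in hindsight. For $\tau=1$ it equals CDL.

### 1.2 Online Calibration

Throughout, the outcome sequence is arbitrary and unknown to the predictor, but it does not react to the predictor's random choices. Some such condition is necessary already for $\tau=2$ (Proposition 5.3).

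**Theorem 1.2.** For every $\tau\le T/2$, there is an efficient randomized predictor such that, on every outcome sequence,
$$\mathbb E[\mathrm{CDL}_\tau]=O\left(\sqrt{\frac{\tau\log(T/\tau)}{T}}\right).$$
Every predictor has $\mathbb E[\mathrm{CDL}_\tau]=\Omega(\sqrt{\tau/T})$ on some sequence.

The predictor knows $T$ and $\tau$ and nothing else about the tasks. Standard calibration algorithms draw a fresh random prediction in every round. We prove Theorem 1.2 by showing that this is unnecessary. Call a change of prediction between consecutive rounds a *revision*.

**Theorem 1.3.** For every $1\le k\le T/4$, there is a randomized predictor that, on every outcome sequence, makes $O(k)$ revisions in expectation and satisfies
$$\mathbb E[\mathrm{CDL}]=O\left(\frac{\log(2k)}{k}+\frac kT\right).$$
It uses $O(\sqrt k)$ arithmetic operations per round. For $k\le\sqrt T$, any predictor that makes at most $k$ expected revisions on every sequence has $\mathbb E[\mathrm{CDL}]=\Omega(1/k)$ on some sequence.

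In particular, $O(\sqrt T)$ revisions suffice for the rate of Hu and Wu. Every best-responding decision maker then has $\tilde O(T^{-1/2})$ average swap regret even after paying a unit cost for each change of action, however many actions she has.

Our last result lets the outcomes move the decision maker's state, as rain fills a reservoir. The forecast is now a joint distribution of the coming outcomes. No size-independent analogue of Theorem 1.2 holds here (Proposition 6.3), but the square-root rate survives.

**Theorem 1.4.** For every $\tau\le T/2$, there is a random forecast with the following property on every outcome sequence. With probability at least $1-1/T$, simultaneously for all $S$ and $N$ and all horizon-$\tau$ MDPs with $S$ states and $N$ actions, planning optimally against the forecast has regret
$$O\left(\tau^{3/2}S\sqrt{\frac{N\log T}{T}}\right)$$
to the best Markov policy in hindsight. Payoffs and transitions may both depend on the outcomes.

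Unlike Theorem 1.2, this result is non-constructive, and its benchmark policies do not see the forecast. We do not claim that its dependence on $\tau$, $S$ and $N$ is optimal.

### 1.3 Technical Overview

The proof of Theorem 1.3 has two steps.

**Slowly moving distributions.** We first construct distributions $\pi_t$ over predictions whose total movement is $O(k)$. We partition $[0,1]$ into cells. Adjacent cells bet against each other on whether the outcome exceeds their common endpoint, and $\pi_t$ is the unique distribution that matches all the stakes. Small stakes make $\pi_t$ move slowly but allow large bias. Hu and Wu observed that a decision threshold is affected only by the bias of nearby predictions. We refine the cells and lower the stakes so that each threshold is affected by total bias $O(T/k)$ at each cell length.

**Sampling with few revisions.** For external regret it would now be enough to couple consecutive samples. For calibration it is not. If $\pi_t$ is constant, that coupling never moves, so the realized frequencies are far from the expected ones. We add bounded counters that record how much each prediction has been overused, and we also move when a counter reaches its limit. The update is a measure-preserving bijection. As a result, our counts stay within a fixed distance of the counts of an *exactly independent* sample from $\pi_1,\dots,\pi_T$.

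### 1.4 Paper Organization

Section 2 gives preliminaries. Section 3 defines $\mathrm{CDL}_\tau$ and bounds it using CDL and revisions. Section 4 proves the upper bounds in Theorems 1.2 and 1.3, and Section 5 proves the lower bounds. Section 6 proves Theorem 1.4.

### 1.5 Related Work

**Predictions for downstream decision makers.** Online calibration begins with Foster and Vohra (1998). Kleinberg et al. (2023) control the external regret of all one-step decision makers. Noarov et al. (2023), Roth and Shi (2024) and Rivkin et al. (2026) control swap regret with bounds that depend on the number of actions. Hu and Wu (2024) remove this dependence for binary outcomes. Preciado (2026) studies forecast calibration for predictive control.

**Learning with few switches.** For external regret, $O(\sqrt T)$ switches suffice (Kalai and Vempala, 2005; Geulen et al., 2010). Altschuler and Talwar (2018) determine the trade-off, and our lower bounds use the block construction from this literature. Changing decisions slowly is a standard way to handle memory and state in a single known task (Merhav et al., 2002; Even-Dar et al., 2009; Abbasi-Yadkori et al., 2013). We need the realized swap regret of all tasks to be small at once.

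**Techniques.** Hedging between adjacent predictions goes back to Foster (1999). Hu, Schneider and Wu (2026) use bins at several scales for swap regret. Our wealth update is the Prod update of Cesa-Bianchi et al. (2007). Lemma 4.3 is a one-dimensional analogue of the stability argument of Chen and Peng (2020) for the algorithm of Blum and Mansour (2007). Our sampler adapts the lifted walk of Diaconis et al. (2000). Keeping a discrepancy vector in a stationary distribution is an idea from online vector balancing (Liu et al., 2022).

**Testing forecasters.** The minimax step in Theorem 1.4 is that of Sandroni (2003). Olszewski and Pęski (2011) study tests of forecasters designed around a given decision problem. To cover a continuum of exactly optimizing planners, we add a perturbation argument in the spirit of the isolation lemma (Mulmuley et al., 1987).

## 2 Preliminaries

The sequence $\boldsymbol\theta\in\{0,1\}^T$ is fixed in advance. In round $t$, the predictor chooses $p_t\in[0,1]$ using $\theta_1,\dots,\theta_{t-1}$ and its own randomness. We write $\mathrm{Rev}=|\{t<T:p_{t+1}\ne p_t\}|$ and $[x]_+=\max\{x,0\}$. Total variation distance is denoted $d_{\mathrm{TV}}$.

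A one-step task has an arbitrary action set $A$ and a payoff $U:A\times\{0,1\}\to[0,1]$. A best response is a map $f$ such that $f(p)$ maximizes $\mathbb E_{\theta\sim p}U(a,\theta)$ for every $p$. An equivalent form of the definition of Hu and Wu is
$$\mathrm{CDL}=\sup_{U,f,g}\ \frac1T\sum_{t=1}^T\big[U(g(p_t),\theta_t)-U(f(p_t),\theta_t)\big],$$
where $f$ is a best response and $g:[0,1]\to A$ is arbitrary.

For a prediction value $q$ and a threshold $\mu\in[0,1]$, let
$$R_q(\mu)=\begin{cases}\sum_{t:p_t=q}(\theta_t-\mu)&\text{if }q<\mu,\\[2pt] \sum_{t:p_t=q}(\mu-\theta_t)&\text{if }q\ge\mu.\end{cases}$$

**Lemma 2.1** (Hu and Wu, 2024). For all predictions and outcomes,
$$T\cdot\mathrm{CDL}\le 4\sup_{\mu\in[0,1]}\sum_q[R_q(\mu)]_+ .$$

This is their inequality $\mathrm{CDL}\le2\,\mathrm{VCDL}$, with the normalizing factor $\max\{\mu,1-\mu\}$ bounded below by $1/2$. It rests on the V-shaped decomposition of Li et al. (2022) and Kleinberg et al. (2023).

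## 3 Sequential Calibration Decision Loss

**Definition 3.1.** A *$\tau$-step task* consists of an action set $A$ and functions $U_j:A^j\times\{0,1\}\to[0,1]$ for $j=1,\dots,\tau$. The payoff of a plan $\mathbf a\in A^\tau$ on outcomes $y\in\{0,1\}^\tau$ is
$$U(\mathbf a,y)=\frac1\tau\sum_{j=1}^\tau U_j(a_1,\dots,a_j,y_j).$$
A *policy* is a map $f:[0,1]^\tau\to A^\tau$ whose $j$-th output depends only on its first $j$ inputs. It is *trusting* if, for every $p$, the plan $f(p,\dots,p)$ maximizes the expected payoff when each outcome has mean $p$.

A trusting policy may keep its plan after a revision or make a new one. To represent an MDP whose transitions do not depend on the outcomes, take $A$ to be its set of decision rules and $U_j$ to be the expected payoff at step $j$. As in CDL, policies learn about the outcomes only through the predictions.

**Definition 3.2.** Let $n=T-\tau+1$, and write $\mathbf p_t=(p_t,\dots,p_{t+\tau-1})$ and $\mathbf y_t=(\theta_t,\dots,\theta_{t+\tau-1})$. Then
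$$\mathrm{CDL}_\tau=\sup_{U,f,g}\ \frac1n\sum_{t=1}^n\big[U(g(\mathbf p_t),\mathbf y_t)-U(f(\mathbf p_t),\mathbf y_t)\big],$$
where $U$ is a $\tau$-step task, $f$ is a trusting policy, and $g$ is any policy.

**Lemma 3.3.** For $\tau\le T/2$,
$$\mathrm{CDL}_\tau\le 2\,\mathrm{CDL}+\frac{2(\tau-1)(2\,\mathrm{Rev}+1)}{T}.$$

*Proof.* Fix $U,f,g$. Let $D(t,j)\in[-1,1]$ be the gain of $g$ over $f$ in the payoff $U_j$ when the task starts in round $t$. Let $D'(r,j)$ be the same gain when all predictions equal $p_r$ and the outcome at step $j$ is $\theta_r$.

If $\mathbf p_t$ is constant, then $D(t,j)=D'(t+j-1,j)$. At most $(\tau-1)\mathrm{Rev}$ windows $\mathbf p_t$ are not constant. For each $j$, exactly $\tau-1$ rounds $r$ are not of the form $t+j-1$ with $1\le t\le n$. Hence
$$\sum_{t=1}^nD(t,j)\le\sum_{r=1}^TD'(r,j)+(\tau-1)(2\,\mathrm{Rev}+1).$$

Consider the one-step task with action set $A^\tau$ and payoff $U(\mathbf a,(\theta,\dots,\theta))$. Since $U$ is additive over steps, $p\mapsto f(p,\dots,p)$ is a best response in this task. Therefore $\frac1\tau\sum_j\sum_rD'(r,j)\le T\cdot\mathrm{CDL}$. Average the display over $j$ and divide by $n\ge T/2$. ∎

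## 4 Minimizing Sequential Calibration Decision Loss

Fix $1\le k\le T/4$, and let $W$ be the largest power of $4$ that is at most $T/k$. Then $W\ge4$ and $k\le T/W<4k$.

### 4.1 Slowly Moving Distributions

**Cells.** We maintain a partition of $[0,1]$ into dyadic intervals, called *cells*, starting from the single cell $[0,1]$. The prediction of a cell $I$ is its midpoint $q_I$. Distinct dyadic intervals have distinct midpoints.

Some cells are declared *full*, as described below. Let $3I$ be the interval with the same midpoint as $I$ and three times its length. A dyadic interval $I$ is *split* once some full interval $F$ satisfies $|F|\le|I|$ and $F\subseteq3I$. The parent of a split interval is also split. The current cells are the maximal dyadic intervals that are not split.

**Accounts.** A cell $I$ of length $2^{-d}$ uses a sequence of *accounts* $(I,j)$, in the order $j=J_I,J_I-1,\dots,0$, where
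$$J_I=\min\{d,\ \log_4W-1\}.$$
Each current cell has one open account. The account $u=(I,j)$ has *slack* and *capacity*
$$s_u=W4^{-j},\qquad c_u=\frac{W8^{-j}}{|I|}=2^{d-j}s_u .$$
Thus $s_u$ is an integer and $c_u\ge s_u\ge4$.

**Algorithm 1.** In each round $t$:

1. Each pair $(u,v)$ of open accounts in adjacent cells, with $u$ on the left, holds two *wealths* $X,Y$. If the pair is new, set $X=s_u$ and $Y=s_v$.
2. Let $\pi_t$ be the unique distribution on the open accounts such that, for every adjacent pair,
$$\pi_t(u)X/s_u=\pi_t(v)Y/s_v.\tag{1}$$
3. Observe $\theta_t$. For each adjacent pair, with common endpoint $r$, update
$$X\leftarrow X\Big(1+\frac{\pi_t(u)(\theta_t-r)}{s_u}\Big),\qquad Y\leftarrow Y\Big(1-\frac{\pi_t(v)(\theta_t-r)}{s_v}\Big).$$
4. Close every account $u=(I,j)$ with $\sum_{t'\le t}\pi_{t'}(u)\ge c_u$. If $j>0$, open $(I,j-1)$. If $j=0$, declare $I$ full.
5. Update the partition. Close the accounts of the cells that were split, and open the first account of each new cell.

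Wealths stay positive, so step 2 is well defined. The algorithm is deterministic given $\boldsymbol\theta$. We set $\pi_t(u)=0$ when $u$ is not open, and define
$$n_u=\sum_t\pi_t(u)\le c_u+1\le2c_u,\qquad \gamma_t=\sum_u\frac{\pi_t(u)}{s_u}.$$
Below, sums over cells or accounts include all that are ever created.

**Lemma 4.1.**

(a) The lengths of adjacent cells differ by a factor of at most $2$.

(b) $\sum_I1/|I|=O(k)$. There are $O(k)$ accounts, and $\sum_t\gamma_t=\sum_un_u/s_u=O(k)$.

*Proof.* (a) Suppose $I$ and $I'$ are adjacent cells with $|I'|\le|I|/4$. The parent $P$ of $I'$ is split, touches $I$, and has length at most $|I|/2$. Hence $3P\subseteq3I$. The full interval that splits $P$ also splits $I$, a contradiction.

(b) The last account of a full interval $F$ received mass at least $W/|F|$. The total mass is $T$, so $\sum_F1/|F|\le T/W$.

For each dyadic length $\ell\ge|F|$, the interval $F$ splits at most three intervals of length $\ell$. Their children contribute at most $12/\ell$ to $\sum_I1/|I|$. Summing over $\ell$ and $F$ gives
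$$\sum_I1/|I|\le1+24\,T/W=O(k).$$
Finally, the ratios $c_u/s_u\ge1$ of the accounts of $I$ sum to at most $2/|I|$, and $n_u\le2c_u$. ∎

The next lemma says that the mean outcome of an account nearly lies in its cell.

**Lemma 4.2.** Let $u=(I,j)$ with $I=[l,r]$. Both $\sum_t\pi_t(u)(\theta_t-r)$ and $\sum_t\pi_t(u)(l-\theta_t)$ are at most
$$4(j+1)^2s_u+n_u/s_u.$$

*Proof.* We bound the first sum. The second is symmetric. If $r=1$, the sum is nonpositive. Otherwise $u$ has a right neighbor in every round in which it is open.

Fix one such neighbor $v$, and let $E$ be the set of rounds in which $u$ and $v$ are adjacent. By (1), the update preserves $X+Y$, so $X\le s_u+s_v$ throughout. Put $z_t=\pi_t(u)(\theta_t-r)/s_u$. Then
$$\sum_{t\in E}\ln(1+z_t)\le\ln(1+s_v/s_u).$$
We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $z_t^2\le\pi_t(u)/s_u^2$. Thus
$$\sum_{t\in E}\pi_t(u)(\theta_t-r)\le s_u\ln\Big(1+\frac{s_v}{s_u}\Big)+\frac1{s_u}\sum_{t\in E}\pi_t(u).$$

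Now sum over $v$. By Lemma 4.1(a), at most three cells are ever adjacent to $I$ on the right. The accounts of each have distinct slacks of the form $W4^{-i}$. The logarithms therefore sum to at most
$$3\sum_{i\ge0}\ln(1+4^{j-i})\le3\Big((j+1)^2\ln2+\tfrac13\Big)\le4(j+1)^2.\qquad∎$$

**Lemma 4.3.** $\sum_{t<T}d_{\mathrm{TV}}(\pi_t,\pi_{t+1})=O(k)$.

*Proof.* By Lemma 4.1(b), the set of open accounts changes in $O(k)$ rounds. Consider any other round. List the open accounts from left to right as $u_1,\dots,u_m$, and let $X_h,Y_h$ be the wealths of the pair $(u_h,u_{h+1})$. Solving (1) gives
$$\pi_t(u_i)\ \propto\ \prod_{h<i}\frac{X_h}{s_{u_h}}\ \prod_{i\le h<m}\frac{Y_h}{s_{u_{h+1}}}.$$

This product contains one wealth of each account other than $u_i$. The logarithm of a wealth of $u$ changes by at most $2\pi_t(u)/s_u$. So each product changes by a factor between $e^{-2\gamma_t}$ and $e^{2\gamma_t}$. After normalization, $\pi_{t+1}\ge e^{-4\gamma_t}\pi_t$ pointwise, and hence $d_{\mathrm{TV}}(\pi_t,\pi_{t+1})\le4\gamma_t$. Apply Lemma 4.1(b). ∎

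### 4.2 Sampling with Few Revisions

Each account $u$ has two counters, $Z(u,0)$ and $Z(u,1)$. All counters start independent, and those of $u$ are uniform on $\{1,\dots,s_u\}$. They can be drawn when the account opens. The set of accounts is determined by $\boldsymbol\theta$, so in the analysis we regard them as drawn at the start.

**Algorithm 2.** Draw $u_1\sim\pi_1$. In each round $t$:

1. **Predict** the midpoint of the cell of $u_t$, and observe $\theta_t$.
2. Draw $v\sim\pi_t$ independently, and define $(u',v_t)$ as follows.
   - If $v=u_t$, set $u'=v_t=u_t$.
   - Otherwise, if $Z(u_t,\theta_t)<s_{u_t}$ and $Z(v,\theta_t)>1$, add $1$ to the first counter and subtract $1$ from the second. Set $(u',v_t)=(u_t,v)$.
   - Otherwise, leave the counters unchanged and set $(u',v_t)=(v,u_t)$.
3. If $t<T$, set $u_{t+1}=u'$ with probability $\min\{1,\pi_{t+1}(u')/\pi_t(u')\}$. With the remaining probability, draw $u_{t+1}$ proportionally to $[\pi_{t+1}-\pi_t]_+$.

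The accounts $v_t$ are used only in the analysis.

**Lemma 4.4.**

(a) The accounts $v_1,\dots,v_T$ are independent, and $v_t\sim\pi_t$.

(b) For every account $u$ and outcome $y$, we always have
$$\Big|\,|\{t:u_t=u,\ \theta_t=y\}|-|\{t:v_t=u,\ \theta_t=y\}|\,\Big|\le s_u.$$

(c) $\mathbb E[\mathrm{Rev}]=O(k)$.

*Proof.* Let $\mathcal B$ be the box of possible counter vectors, and let $\rho$ be the uniform distribution on $\mathcal B$. Fix a round $t$, and let $e_u$ be the unit vector of the counter $Z(u,\theta_t)$. Step 2 applies the map
$$\Psi(u,v,Z)=\begin{cases}(u,v,Z+e_u-e_v)&\text{if }Z+e_u-e_v\in\mathcal B,\\ (v,u,Z)&\text{otherwise.}\end{cases}$$

This map is a bijection. The unique preimage of $(u,v,Z)$ is $(u,v,Z-e_u+e_v)$ if that counter vector lies in $\mathcal B$, and it is $(v,u,Z)$ otherwise. The map also preserves the product $\pi_t(u)\pi_t(v)$. Hence it preserves the distribution $\pi_t\otimes\pi_t\otimes\rho$.

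(a) Let $Z_t$ be the counter vector at the start of round $t$. We show by induction that, given $v_1,\dots,v_{t-1}$, the pair $(u_t,Z_t)$ has distribution $\pi_t\otimes\rho$. This holds for $t=1$. If it holds for $t$, then $(u',v_t,Z_{t+1})$ has conditional distribution $\pi_t\otimes\pi_t\otimes\rho$. So $v_t\sim\pi_t$ independently of the earlier $v_i$, and further conditioning on $v_t$ leaves $(u',Z_{t+1})\sim\pi_t\otimes\rho$. Step 3 is a maximal coupling of $\pi_t$ and $\pi_{t+1}$, which completes the induction.

(b) In all cases, $Z_{t+1}-Z_t=e_{u_t}-e_{v_t}$. The difference of the two counts is therefore $Z_{T+1}(u,y)-Z_1(u,y)$.

(c) Step 2 gives $u'\ne u_t$ only if $Z_t(u_t,\theta_t)=s_{u_t}$ or $Z_t(v,\theta_t)=1$. By the induction above, each of these events has probability $\gamma_t$. Step 3 changes the account with probability $d_{\mathrm{TV}}(\pi_t,\pi_{t+1})$. Apply Lemmas 4.1(b) and 4.3. ∎

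### 4.3 Attributing the Loss to Cells

**Lemma 4.5.** Algorithm 2 satisfies $\mathbb E[T\cdot\mathrm{CDL}]=O(W\log(2k)+k)$.

*Proof.* We first bound the sampling error. Let
$$\xi_{u,y}=\sum_{t:\theta_t=y}\big(\mathbb I[v_t=u]-\pi_t(u)\big),\qquad \zeta_u=\frac{\xi_{u,0}^2+\xi_{u,1}^2}{s_u}.$$
By Lemma 4.4(a), $\mathbb E\zeta_u\le n_u/s_u$. For $\mu\in[0,1]$, we have $|0-\mu|+|1-\mu|=1$. Combining this with Lemma 4.4(b) and the inequality $|\xi|\le s_u+\xi^2/s_u$, we get
$$\Big|\sum_{t:u_t=u}(\theta_t-\mu)-\sum_t\pi_t(u)(\theta_t-\mu)\Big|\le2s_u+\zeta_u.\tag{2}$$

Next fix a cell $I=[l,r]$, and let $j=j(I)$ be the index of the last account it opened. Let $n_I$ be the sum of $n_u$ over its accounts, and let $\varepsilon_I$ be the sum of $n_u/s_u+\zeta_u$.

If $q_I<\mu$, then $r-\mu=|I|/2-|q_I-\mu|$. If $q_I\ge\mu$, then $\mu-l$ equals the same expression. In both cases, Lemma 4.2 and (2) give
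$$R_{q_I}(\mu)\le\sum_{i\ge j}6(i+1)^24^{-i}W+n_I\Big(\frac{|I|}2-|q_I-\mu|\Big)+\varepsilon_I.$$
The series is at most $18(j+1)^24^{-j}W$. Since $n_u\le2c_u$, we also have $n_I|I|/2\le\sum_{i\ge j}8^{-i}W\le2\cdot8^{-j}W$. Therefore
$$[R_{q_I}(\mu)]_+\le H_I(\mu)+\varepsilon_I,\qquad H_I(\mu):=\big[20(j+1)^24^{-j}W-n_I|q_I-\mu|\big]_+ .$$

The sum $\sum_I\varepsilon_I$ does not depend on $\mu$, and its expectation is $O(k)$ by Lemma 4.1(b). The terms $H_I(\mu)$ are deterministic. We bound their sum for an arbitrary $\mu$, writing $|I|=2^{-d}$ and distinguishing three kinds of cells.

*Cells with $j<J_I$.* The account $(I,j+1)$ reached its capacity, so $n_I\ge W8^{-j-1}/|I|$. Hence $H_I(\mu)>0$ only if
$$|q_I-\mu|<160(j+1)^22^j|I|.$$
For fixed $d$ and $j$, at most $O((j+1)^22^j)$ cells satisfy this. Together they contribute $O((j+1)^42^{-j}W)$. The sum over $j$ is $O(W)$. By Lemma 4.1(b), only $O(\log(2k))$ values of $d$ occur. The total is $O(W\log(2k))$.

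*Cells with $j=J_I=d$.* There are at most $2^d$ cells of length $2^{-d}$. The total is at most $\sum_d20(d+1)^22^{-d}W=O(W)$.

*Cells with $j=J_I<d$.* Here $4^{-j}W=4$, so $H_I(\mu)\le80(d+1)^2=O(1/|I|)$. The total is $O(k)$ by Lemma 4.1(b).

Lemma 2.1 completes the proof. ∎

*Proof of the upper bound in Theorem 1.3.* Lemmas 4.4(c) and 4.5 give the two bounds, since $W\le T/k$. A partition into $m$ cells has $\sum1/|I|\ge m^2$ by the Cauchy–Schwarz inequality. So there are $O(\sqrt k)$ cells at any time. Each round, including solving (1), takes a number of operations linear in the number of cells. ∎

*Proof of the upper bound in Theorem 1.2.* By Lemma 3.3 and Theorem 1.3,
$$\mathbb E[\mathrm{CDL}_\tau]=O\Big(\frac{\log(2k)}k+\frac{\tau k}T\Big).$$
Take $k=\sqrt{(T/\tau)\ln(T/\tau)}\ge1$. This is at most $T/4$ once $T$ exceeds an absolute constant. For smaller $T$, the claim follows from $\mathrm{CDL}_\tau\le1$. ∎

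## 5 Lower Bounds

A *random $h$-block sequence* divides the rounds into $m=\lceil T/h\rceil$ consecutive blocks of length at most $h$. It repeats an independent fair bit $\beta_i$ throughout block $i$. For weights $\lambda_i\ge0$, Khintchine's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big|\sum_i\lambda_i\big(\beta_i-\tfrac12\big)\Big|\ge\frac{\|\lambda\|_2}{\sqrt8}\ge\frac{\sum_i\lambda_i}{\sqrt{8m}}.\tag{3}$$
A lower bound on the expected loss for a random sequence implies the same bound for some fixed sequence.

**Proposition 5.1.** For $\tau\le T/2$, every predictor has $\mathbb E[\mathrm{CDL}_\tau]=\Omega(\sqrt{\tau/T})$ on some sequence.

*Proof.* Take a random $h$-block sequence with $h=\lceil\tau/2\rceil$, so that $m\le3T/\tau$. Let $A=\{0,1\}$. Set $U_j=\mathbb I[a_1=y_j]$ for $j\ge h$, and $U_j=0$ for $j<h$.

In a task starting in round $t$, the action $a_1$ depends only on $p_t$. For $j\ge h$, the outcome $\theta_{t+j-1}$ is independent of $\theta_1,\dots,\theta_{t-1}$. So any fixed trusting policy is correct on half of the paying steps in expectation.

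The better of the two constant policies exceeds this payoff, averaged over starting rounds, by
$$\Big|\frac1{n\tau}\sum_{t=1}^n\sum_{j=h}^\tau\big(\theta_{t+j-1}-\tfrac12\big)\Big|.$$
This has the form in (3), with $\sum_i\lambda_i=(\tau-h+1)/\tau\ge1/2$. ∎

**Proposition 5.2.** Let $1\le k\le\sqrt T$. A predictor with $\mathbb E[\mathrm{Rev}]\le k$ on every sequence has $\mathbb E[\mathrm{CDL}]=\Omega(1/k)$ on some sequence.

*Proof.* Take a random $h$-block sequence with $h=\max\{1,\lfloor T/(64k^2)\rfloor\}$, and the one-step task $U(a,\theta)=\mathbb I[a=\theta]$. By (3) with $m\le2T/h$, the better constant action earns at least $T/2+\sqrt{Th}/4$ in expectation.

Keeping the best response from the first round of each block would earn $T/2$ in expectation. Each block containing a revision adds at most $h-1$ to this. So best responding earns at most $T/2+k(h-1)\le T/2+\sqrt{Th}/8$ in expectation. Hence $\mathbb E[\mathrm{CDL}]\ge\sqrt{h/T}/8=\Omega(1/k)$. ∎

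These propositions complete the proofs of Theorems 1.2 and 1.3. The next one explains why the outcomes are fixed in advance.

**Proposition 5.3.** An adversary who sees past predictions can force $\mathrm{CDL}_2\ge1/4$.

*Proof.* Let $U_1=0$ and $U_2=\mathbb I[a_1=y_2]$. The policy $a_1=\mathbb I[p_t\ge1/2]$ is trusting. The adversary sets $\theta_{t+1}=\mathbb I[p_t<1/2]$. This policy earns $0$, while one of the constant policies earns at least $1/4$. ∎

## 6 Minimax Proof for Outcome-Driven States

A *planner* $M$ has $S$ states and $N$ actions, and starts in state $1$. At step $j\le\tau$, taking action $a$ in state $x$ under outcome $\theta$ pays $U_j(x,a,\theta)\in[0,1]$. The next state is drawn from $P_j(\cdot\mid x,a,\theta)$.

In this section, a policy chooses each action from the states, actions and outcomes observed since the task began. It is *Markov* if it uses only the step and the current state. It suffices to consider deterministic policies, of which there are finitely many. Let $M(f,y)\in[0,1]$ be the expected average payoff of policy $f$ on outcomes $y\in\{0,1\}^\tau$.

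A *forecast* is a distribution $\nu$ on $\{0,1\}^T$ with full support. We write $\nu(h)$ for its conditional probability of outcome $1$ after history $h$. In round $t$, the predictor announces the conditional distribution $\nu_t$ of $\mathbf y_t$ given the past. Later announcements are consistent with earlier ones, so an optimal policy stays optimal while it is carried out. The regret in Theorem 1.4 is
$$\mathrm{Reg}(M)=\max_{g,\,f_1,\dots,f_n}\ \frac1n\sum_{t=1}^n\big[M(g,\mathbf y_t)-M(f_t,\mathbf y_t)\big],$$
where $g$ is Markov and each $f_t$ maximizes $\mathbb E_{y\sim\nu_t}M(f,y)$ over all policies. Ties are thus broken against the planner.

Optimal policies are discontinuous in $M$, which obstructs a covering argument. The following lemma shows that a little noise in the forecast stabilizes their realized payoffs.

**Lemma 6.1.** Let $\mathcal F$ be a finite set of functions $\{0,1\}^\tau\to[0,1]$. Let $\nu$ be a random distribution on $\{0,1\}^\tau$ whose conditional probabilities are independent, each uniform on an interval of length $\sigma$ inside $[\sigma,1-\sigma]$. Call $F\in\mathcal F$ *$\delta$-optimal* if $\mathbb E_\nu F\ge\max_{F'\in\mathcal F}\mathbb E_\nu F'-\delta$. For every fixed $y$,
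$$\mathbb E\Big[\max_{F,F'\ \delta\text{-optimal}}|F(y)-F'(y)|\Big]\le\delta+6\tau\sqrt\delta\,\sigma^{-\tau}.$$

*Proof.* Let $w_j(F)=\mathbb E_\nu[F\mid y_{<j},1]-\mathbb E_\nu[F\mid y_{<j},0]$. Telescoping the conditional expectations gives
$$F(y)=\mathbb E_\nu F+\sum_{j=1}^\tau\big(y_j-\nu(y_{<j})\big)\,w_j(F).\tag{4}$$

Fix $j$, and fix all conditional probabilities except $z=\nu(y_{<j})$. Then $\mathbb E_\nu F$ is affine in $z$, with slope $\kappa\,w_j(F)\in[-1,1]$. Here $\kappa\ge\sigma^{j-1}$ is the probability of the prefix $y_{<j}$. Let $V$ be the maximum of these affine functions, extended to $\mathbb R$, and let $V'$ be its right derivative.

If $F$ is $\delta$-optimal at $z$, then $V(z\pm\sqrt\delta)\ge V(z)-\delta\pm\sqrt\delta\,\kappa\,w_j(F)$. By convexity,
$$V'(z-\sqrt\delta)-\sqrt\delta\ \le\ \kappa\,w_j(F)\ \le\ V'(z+\sqrt\delta)+\sqrt\delta .$$

The function $V'$ is nondecreasing with values in $[-1,1]$. So the integral of $V'(z+\sqrt\delta)-V'(z-\sqrt\delta)$ over $\mathbb R$ is at most $4\sqrt\delta$. Since $z$ has density at most $1/\sigma$, the displayed interval has expected length at most $6\sqrt\delta/\sigma$. The expected range of $w_j(F)$ over $\delta$-optimal $F$ is therefore at most $6\sqrt\delta\,\sigma^{-\tau}$. Substituting into (4) proves the lemma. ∎

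Say that $\nu$ *passes* on $\boldsymbol\theta$ if every planner, of every size, satisfies $\mathrm{Reg}(M)\le C\tau^{3/2}S\sqrt{N\ln T/T}$. Here $C$ is a large absolute constant.

**Lemma 6.2.** For every distribution $\lambda$ on $\{0,1\}^T$, some forecast passes with probability at least $1-1/T$ over $\boldsymbol\theta\sim\lambda$.

*Proof.* Regret is at most $1$, so we may assume $T\ge3$ and consider only $S,N\le T$. Put $\sigma=1/T$ and $\delta=\sigma^{2\tau+2}$. Let $\lambda(h)$ denote the conditional probabilities of $\lambda$, defined arbitrarily at null histories. Set
$$\nu(h)=(1-3\sigma)\lambda(h)+\sigma(1+\omega_h),$$
where the $\omega_h$ are uniform on $[0,1]$, independent of each other and of $\boldsymbol\theta$. Then $\nu(h)\in[\sigma,1-\sigma]$ and $|\nu(h)-\lambda(h)|\le2\sigma$.

*Rounding the planner.* Let $\eta=\delta/(4T^2)$. Round the payoffs and transition probabilities of $M$ to multiples of $\eta$. This can be done so that each payoff changes by at most $\eta$ and each transition distribution changes by at most $S\eta$ in total variation. The resulting planner $M'$ satisfies
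$$|M(f,y)-M'(f,y)|\le\eta+\tau S\eta\le\delta/2\quad\text{for all }f,y.$$
So a policy that is optimal for $M$ is $\delta$-optimal for $M'$. For given $S$ and $N$, the number of pairs of a rounded planner and a Markov policy is $\exp(O(\tau^2S^2N\ln T))$.

Let $f_t^*$ be the first optimal policy for $M'$ under $\nu_t$, in a fixed ordering. Define
$$D_t(g)=M'(g,\mathbf y_t)-M'(f_t^*,\mathbf y_t),\qquad \Delta_t=\max_f|M'(f,\mathbf y_t)-M'(f_t^*,\mathbf y_t)|,$$
where $f$ ranges over the policies that are $\delta$-optimal for $M'$ under $\nu_t$. Then
$$\mathrm{Reg}(M)\le\delta+\max_{g\text{ Markov}}\frac1n\sum_tD_t(g)+\frac1n\sum_t\Delta_t.\tag{5}$$

*Concentration.* Fix $M'$ and $g$. Divide the starting rounds into residue classes modulo $\tau$. Each class has at most $T/\tau$ members.

First condition on $\nu$. The true conditional distribution of $\mathbf y_t$ is within total variation distance $2\tau\sigma$ of $\nu_t$. By optimality of $f_t^*$, we get $\mathbb E[D_t(g)\mid\theta_{<t}]\le4\tau\sigma$. The earlier terms in the class of $t$ are determined by $\theta_{<t}$.

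Next condition instead on $\boldsymbol\theta$. By Lemma 6.1, $\mathbb E\Delta_t\le7\tau\sigma$. Within a class, the $\Delta_t$ depend on disjoint sets of variables $\omega_h$, so they are independent.

Apply the Azuma–Hoeffding inequality to both sums in each class. For any $b>0$, except with probability $2\tau e^{-b^2/2}$,
$$\frac1n\sum_t\big(D_t(g)+\Delta_t\big)\le11\tau\sigma+4b\sqrt{\tau/T}.$$
Take $b$ to be a large constant times $\tau S\sqrt{N\ln T}$. A union bound over $M'$, $g$ and $S,N\le T$, together with (5), shows that $\nu$ passes with probability at least $1-1/T$ over $(\nu,\boldsymbol\theta)$. Some realization of $\nu$ does at least as well. ∎

*Proof of Theorem 1.4.* Consider the zero-sum game in which the predictor chooses $\nu$, the adversary chooses $\boldsymbol\theta$, and the predictor wins if $\nu$ passes. Identify forecasts that pass on the same set of sequences, so that the game is finite. By Lemma 6.2 and the minimax theorem, some distribution over forecasts passes with probability at least $1-1/T$ on every sequence. ∎

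Finally, polynomial dependence on size cannot be removed when the outcomes drive the state.

**Proposition 6.3.** Let $T$ be large, $r=\lceil3\log_2T\rceil$ and $\tau=2r$. There is a planner with two actions and $2^r\le2T^3$ states for which every random forecast has expected regret at least $1/4-1/T$ on some sequence.

*Proof.* The state stores the last $r$ outcomes. In each of the last $r$ steps, the planner earns $1$ for guessing the outcome, and the other steps pay $0$.

Let the outcomes be independent fair bits. Under any fixed tie-breaking rule, following the forecast earns $1/4$ in expectation. Two windows of length $r$ at different positions agree with probability $2^{-r}$, so all such windows are distinct with probability at least $1-1/T$. In that event, some Markov policy guesses every paying outcome correctly and earns $1/2$. ∎
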